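# Tight Queue Length Bounds for Local Rate Control and Routing with Vanishing Utility Gaps in Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network with fixed link capacities, the proximal backpressure algorithm of Yu and Neely has utility gap at most $R/t$ after $t$ slots and queue lengths at most $B$, for network-dependent constants $R$ and $B$. This paper determines how small the two constants can be together. Consider networks with at most $N$ nodes, degree at most 4, unit capacities and concave utilities of slope at most 1, in which neighbors exchange messages once per slot. For $1\le R\le 2^{-12}N$, the least per-session buffer that guarantees gap $R/t$ on all such networks is $\Theta(\log(N/R))$. The lower bound allows randomization and messages of unlimited size. A new backpressure algorithm attains it without dropping data. Existing proximal algorithms are exponentially far from this limit. On a network with zero Lagrange multipliers, the Yu–Neely algorithm and the Wang–Shroff algorithm with unit dual step satisfy $B(B+R)=\Omega(N)$. This holds for every scaling of the utilities and all admissible proximal parameters up to a small multiple of $N/\log N$.

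## I. Introduction

A multi-hop network must decide how much data to admit and where to forward it, using information exchanged between neighbors. Backpressure routing [1] and its drift-plus-penalty extension [2] make these decisions with an $[O(1/V),O(V)]$ tradeoff between utility gap and queue length. Under additional assumptions, an exponential Lyapunov function reduces the queue length to $O(\log V)$ [3]. Floating queues [4] give a steady-state gap and drop rate that are exponentially small in the buffer size. These results allow random network states, and for a fixed queue bound their gap bounds do not vanish with time.

For fixed capacities, Yu and Neely [5] obtain a vanishing gap with finite queues. When their algorithm is run with the utilities multiplied by $V$, their results give a gap of $R/t$ and queues of at most $B$, where

$$R\le \zeta/V,\qquad B\le 4V\|\boldsymbol\lambda^*\|+2\sqrt{2\zeta}+\max_n\sum_{l\in\mathcal O(n)}C_l. \tag{1}$$

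Here $\boldsymbol\lambda^*$ is a Lagrange multiplier vector, the last term is the largest outgoing capacity of a node, and $\zeta$ is a weighted squared norm of an optimal flow. Wang and Shroff [6] give a related ADMM algorithm with finite queues and, under a strict concavity assumption, linear convergence. Its queue bound also depends on the initial distance to the optimal set.

Even with bounded degrees and unit capacities, $\zeta$ can be of order $N$. So (1) still contains a $[1/V,V]$ tradeoff, now between the two constants. It also contains a $\sqrt N$ term that remains when $\boldsymbol\lambda^*=\mathbf 0$. This paper determines how much of this is necessary.

1. **Every local algorithm faces a tradeoff.** On unit-capacity networks of degree at most 4 with utilities $\min\{x,1\}$, queue bound $B$ forces $R\ge 2^{-9B-7}N-3$ when there is one message exchange per slot. Carrying feasible constant demands without loss needs $B=\Omega(\log N)$, even if the nodes may first communicate for $N^{0.99}$ slots (Theorem 1).
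2. **For the proximal algorithms the tradeoff is polynomial.** On a unit-capacity network of degree at most 3 with $\boldsymbol\lambda^*=\mathbf 0$, the algorithm of [5], and that of [6] with unit dual step, have $B(B+R)\ge N/1300$. This holds for all $V$ and all admissible proximal parameters up to a small multiple of $N/\log N$. In particular, the $\sqrt\zeta$ term in (1) is tight (Theorem 2).
3. **The exponential tradeoff is achievable.** For any fixed-capacity network whose utilities have a known slope bound, a new backpressure algorithm keeps each session's queue within a chosen multiple (above a fixed constant) of the node's incident capacity. Its constant $R$ decays exponentially in that multiple (Theorem 3). For utilities such as $\log x$ that admit Lagrange multipliers, it keeps a gap of the form in (1) and replaces the queue bound by its logarithm (Theorem 4).

Logarithmic buffers are known to be necessary and sufficient for local forwarding on paths and trees under adversarial injections [7], [8]. There the routes are given and the traffic varies. Here nothing varies, and the difficulty is in finding the routes. The proof of Theorem 1 uses the indistinguishability of vertices in a regular tree, an idea that goes back to Linial [9]. It also subdivides edges, as in lower bounds for distributed approximation (see [10] and its references). The doubling construction in Theorem 2 is in the spirit of encodings of linear programs by multi-commodity flows [11].

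The new algorithm builds on three earlier ideas. The predicted weights come from [5]. Exponential potentials appear in [3] and in the local flow algorithm of Awerbuch and Leighton [12], which needs capacity slack. A quadratic regularizer weighted by the dual variables comes from Sherman's area convexity method [13]; see also [14]. Those two papers solve offline problems using a global normalization. Our version uses one neighbor exchange per slot, runs indefinitely, and enforces a hard limit on the physical queues.

## II. System Model and Problem Formulation

We use the fluid model of [5]. The network is a directed graph $(\mathcal N,\mathcal L)$ with $N$ nodes and no loops or isolated nodes. Link $l$ has capacity $C_l>0$ and may be used by the sessions in $\mathcal S_l\subseteq\mathcal F$. Node $n$ has incoming links $\mathcal I(n)$, outgoing links $\mathcal O(n)$ and degree $\deg(n)=|\mathcal I(n)|+|\mathcal O(n)|$.

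Session $f$ has a source $\mathrm{Src}(f)$ with at least one outgoing link, a different destination $\mathrm{Dst}(f)$, and a continuous concave utility $U_f$. The domain of $U_f$ is either $[0,\infty)$, or $(0,\infty)$ with $U_f(0^+)=-\infty$.

Write $\mathbf y=[x_f;\mu_l^{(f)}]$ for the vector of source and link rates, and $U(\mathbf y)=\sum_fU_f(x_f)$. Let $\mathcal C$ be the set of nonnegative $\mathbf y$ with $x_f\in\operatorname{dom}U_f$, $\sum_f\mu_l^{(f)}\le C_l$, and $\mu_l^{(f)}=0$ for $f\notin\mathcal S_l$. A *queue* is a pair $i=(n,f)$ with $n\ne\mathrm{Dst}(f)$. Its net inflow is

$$g_i(\mathbf y)=x_f\mathbf 1_{\{n=\mathrm{Src}(f)\}}+\sum_{l\in\mathcal I(n)}\mu_l^{(f)}-\sum_{l\in\mathcal O(n)}\mu_l^{(f)}.$$

The optimal utility is $U^*=\max\{U(\mathbf y):\mathbf y\in\mathcal C,\ \mathbf g(\mathbf y)\le\mathbf 0\}$.

**Assumption 1.** The maximum is attained.

We fix an optimal $\mathbf y^*$ with $\mathbf g(\mathbf y^*)=\mathbf 0$ [5, Fact 1]. One is obtained by decomposing each session's flow and keeping source-to-destination paths of total rate $x_f^*$.

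**Assumption 2** (needed only for (1) and Theorem 4)**.** There is $\boldsymbol\lambda^*\ge\mathbf 0$ with $U(\mathbf y)-\boldsymbol\lambda^*\cdot\mathbf g(\mathbf y)\le U^*$ for all $\mathbf y\in\mathcal C$.

In slot $t=0,1,\dots$, an algorithm implements a vector in $\mathcal C$. The physical queue $Z_i[t]$ starts empty. It sends the smaller of its content and its total offered rate, without exceeding the offered rate on any link. Data admitted or received in slot $t$ can leave from slot $t+1$ on, so

$$Z_i[t+1]\le\max\Big\{Z_i[t]-\sum_{l\in\mathcal O(n)}\mu_l^{(f)}[t],\,0\Big\}+x_f[t]\mathbf 1_{\{n=\mathrm{Src}(f)\}}+\sum_{l\in\mathcal I(n)}\mu_l^{(f)}[t]. \tag{2}$$

Admitted data leaves the network only at its destination. The *backlog* and *regret* of an algorithm are

$$B=\sup_{i,t}\mathbb E Z_i[t],\qquad R=\sup_{T\ge0}\ \mathbb E\sum_{t=0}^{T-1}\Big(U^*-\sum_fU_f(x_f[t])\Big),$$

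where expectations are over its random choices. The time-average utility gap after $T$ slots is thus at most $R/T$.

**Definition 1.** A *naming* numbers the nodes by $1,\dots,N$ and the sessions by $1,\dots,|\mathcal F|$. The *input* of a node consists of:

- $N$, $|\mathcal F|$, its own name and the names of its neighbors;
- the directions, capacities and sets $\mathcal S_l$ of its links;
- the names, endpoints and utilities of the sessions that start or end at it;
- private and shared random bits.

For an integer $r\ge1$, an algorithm is *$r$-local* if each node's actions in slot $t$ are a function of the inputs within $r(t+1)$ hops of it, ignoring link directions.

This allows $r$ rounds of unlimited messages per slot, with unlimited memory and computation. The algorithm of [5] is 1-local.

## III. Lower Bounds

Both constructions have unit capacities, unrestricted routing, and utilities $U_f(x)=\min\{x,a_f\}$ for demands $a_f$ that can all be met. Hence $U^*=\sum_fa_f$, and Assumption 2 holds with $\boldsymbol\lambda^*=\mathbf 0$. Call $\max\{a_f-x_f[t],0\}$ the *loss* of session $f$ in slot $t$. The regret is the expected sum of all losses.

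### A. A Lower Bound for All Local Algorithms

Fix integers $k,\ell\ge1$. Take the tree of depth $k$ whose root has three children and whose other non-leaf vertices have two. Call its vertices *junctions*. Replace each of its $3\cdot2^k-3$ edges by a path of $\ell$ edges, called a *branch*, to obtain a tree $\mathcal T$. Build a network $\mathcal G_{k,\ell}$ as follows.

- Each vertex $v$ of $\mathcal T$ gives two nodes $v^-,v^+$ and a *bottleneck* link $(v^-,v^+)$.
- Each edge $e=\{u,v\}$ gives a session of demand 1 with its own source $s_e$ and destination $d_e$. It also gives the links $(s_e,u^-)$, $(s_e,v^-)$, $(u^+,d_e)$ and $(v^+,d_e)$.

All degrees are at most 4, and $N=12\ell(2^k-1)+2$. Each session can use the bottleneck of its endpoint farther from the root. A centralized controller therefore achieves $R=0$ with $B=1$.

**Theorem 1.** Suppose an $r$-local algorithm has backlog at most $B$ on $\mathcal G_{k,\ell}$ under every naming. Then under some naming, its expected loss during the slots $\ell\le t<(9B+5)\ell$ is at least

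$$\frac N4\,2^{-r(9B+5)}-3\ell. \tag{3}$$

*Proof.* Choose the naming uniformly at random. Let $p=\lceil9B\rceil+4$ and $\rho=rp$. Consider the window $\ell\le t<p\ell$, whose length is $T=(p-1)\ell\ge(9B+3)\ell$. If $k<\rho$, then (3) is negative, so assume $k\ge\rho$. For an edge $e$ at a vertex $v$, let $X_{v,e}$ be the amount of session $e$ that crosses the bottleneck of $v$ during the window.

Call a junction *inner* if its depth before subdivision is at most $k-\rho$. For inner $v$, the ball of radius $\rho\ell$ about $v$ in $\mathcal T$ is a subdivided ball of radius $\rho$ in the 3-regular tree. The quantity $X_{v,e}$ is determined by the actions of $v^-$, hence by the inputs within $\rho\ell$ hops of $v^-$. Crossing an edge of $\mathcal T$ takes two hops, so these inputs involve only nodes and sessions that come from the ball.

For any two pairs $(v,e)$ and $(v',e')$ with $v,v'$ inner, some isomorphism of the balls maps one pair to the other. It preserves the distribution of names and random bits. So $\mathbb EX_{v,e}$ is the same for all such pairs. Three sessions share each inner junction's bottleneck, and therefore

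$$\mathbb EX_{v,e}\le T/3\qquad\text{for inner }v.$$

The data admitted by session $e=\{u,v\}$ during the window is at most $X_{u,e}+X_{v,e}$ plus its queues at $s_e,u^-,v^-$ at time $p\ell$. Sum this over the $\ell$ sessions of a branch that joins two inner junctions. The $\ell-1$ interior bottlenecks contribute at most $T$ each. So the expected amount admitted is at most

$$(\ell-1)T+2T/3+3B\ell.$$

The demand is $\ell T$, so the expected loss on the branch is at least $T/3-3B\ell\ge\ell$.

There are $3\cdot2^{k-\rho}-3$ such branches, and all other losses are nonnegative. Since $N\le12\ell2^k$ and $\rho\le r(9B+5)$, the expected total is at least (3). Some naming attains at least this average. ∎

The first $\ell$ slots are not counted in (3), so the algorithm may spend them communicating with empty buffers. Even then, losing nothing afterwards requires

$$B\ge\frac1{9r}\log_2\frac N{12\ell}-\frac59. \tag{4}$$

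### B. An Example with Large Queues under Proximal Backpressure

The algorithms of [5] and [6] start from $\mathbf y[-1]=\mathbf 0$ and $\mathbf Q[0]=\mathbf 0$. In the forms considered here, both use

$$\mathbf Q[t+1]=\mathbf Q[t]+\mathbf g(\mathbf y[t]),\qquad \mathbf W[t]=\mathbf Q[t]+\mathbf g(\mathbf y[t-1]).$$

*The Yu–Neely algorithm* has parameters $\alpha_n\ge(\deg(n)+1)/2$. Put

$$\|\mathbf y\|_\alpha^2=\sum_f\alpha_{\mathrm{Src}(f)}x_f^2+\sum_{(n,m)\in\mathcal L}\sum_f(\alpha_n+\alpha_m)\big(\mu_{(n,m)}^{(f)}\big)^2.$$

It chooses $\mathbf y[t]\in\mathcal C$ to maximize $VU(\mathbf y)-\mathbf W[t]\cdot\mathbf g(\mathbf y)-\|\mathbf y-\mathbf y[t-1]\|_\alpha^2$. Then (1) holds with $\zeta\le\|\mathbf y^*\|_\alpha^2$ [5, Theorem 1 and Corollary 1]. (That corollary is stated for $\alpha_n\ge(\deg(n)+1)^2/2$, but its proof needs only the condition above.)

*The Wang–Shroff algorithm* with unit dual step ($\tau=1$ and $\rho=1/V$ in [6]) has parameters $\beta_{(n,m)}>\deg(n)+\deg(m)$. Write $\mathbf g(\mathbf y)=\mathbf S\mathbf x+\mathbf A\boldsymbol\mu$. It first chooses capacity-feasible link rates $\boldsymbol\mu[t]$ to maximize

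$$-\mathbf W[t]\cdot\mathbf A\boldsymbol\mu-\tfrac12\sum_{l,f}\beta_l\big(\mu_l^{(f)}-\mu_l^{(f)}[t-1]\big)^2.$$

It then chooses $\mathbf x[t]$, from a box that we take to contain $[0,2]^{\mathcal F}$, to maximize

$$V\sum_fU_f(x_f)-\big(\mathbf W[t]+\mathbf A(\boldsymbol\mu[t]-\boldsymbol\mu[t-1])\big)\cdot\mathbf S\mathbf x-\tfrac12\|\mathbf x-\mathbf x[t-1]\|^2.$$

In either case, let $\theta$ be the largest parameter $\alpha_n$ or $\beta_l$.

Fix $k\ge1$, and put $H=2^k$ and $\varepsilon=1/H$. The network $\mathcal H_k$ has sessions $f=0,\dots,k$, from $s_f$ to $d_f$. Session 0 has demand $\varepsilon$ and the others have demand 2. The links are those on the following routes.

- Each session $f\ge1$ has two *primary routes*, $s_f\to u_f\to u_f'\to d_f$ and $s_f\to v_f\to v_f'\to d_f$.
- Each session $f<k$ has the *detour* $s_f\to u_{f+1}\to u_{f+1}'\to v_{f+1}\to v_{f+1}'\to d_f$.
- The detour of session $k$ is a path $\mathcal P$ of $H$ links through new nodes.

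All degrees are at most 3, and $N=H+6k+1$. Traffic on one detour displaces twice as much traffic of the next session. All demands are met when session $f$ sends $2^f\varepsilon$ on its detour and splits the rest equally between its primary routes. Thus the tiny demand of session 0 forces a unit flow along all of $\mathcal P$.

The next lemma says that the proximal algorithms can build up this flow only slowly unless their queues are large.

**Lemma 1.** If either algorithm has backlog $B$ on $\mathcal H_k$, then for all $t\ge0$,

$$\sum_{l\in\mathcal P}\big(\mu_l^{(k)}[t]\big)^2\le9k\theta+4\varepsilon B(t+1).$$

*Proof.* See Appendix A. ∎

**Theorem 2.** Let $V>0$ and $\theta\le2^k/(100k)$. On $\mathcal H_k$, the backlog and regret of either algorithm satisfy

$$B(B+R)\ge N/1300.$$

*Proof.* Both algorithms admit some data, so $B>0$, and we may assume that $B$ and $R$ are finite. Slot 0 of session 1 shows that $B+R\ge2$. Let $T=\lceil2H(R+23B)\rceil$, so that $\varepsilon T\le47(B+R)$.

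During the first $T$ slots, let $R_f$ be the loss of session $f$, and let $Y_f$ be the amount it delivers over the last link of its detour. Then $\sum_fR_f\le R$. Data of session $f<k$ can reach at most 11 nodes other than $d_f$. For session $k$ the number is at most $H+11$.

For $f\ge1$, the data counted in $Y_{f-1}$ has crossed both $(u_f,u_f')$ and $(v_f,v_f')$. So session $f$ delivers at most $2T-2Y_{f-1}$ over $(u_f',d_f)$ and $(v_f',d_f)$. It admits at least $2T-R_f$, and all admitted data is delivered or queued. Hence

$$Y_0\ge\varepsilon T-R_0-11B,\qquad Y_f\ge2Y_{f-1}-R_f-11B-HB\,\mathbf 1_{\{f=k\}}.$$

Iterating gives $Y_k\ge T-H(R+23B)\ge T/2$.

Each link of $\mathcal P$ therefore offers at least $T/2$ to session $k$ in these slots. So some slot $t<T$ has $\sum_{l\in\mathcal P}\mu_l^{(k)}[t]\ge H/2$. The Cauchy–Schwarz inequality and Lemma 1 give

$$H/4\le9k\theta+4\varepsilon BT\le0.09H+188B(B+R).$$

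Thus $B(B+R)\ge H/1175$. Finally, $\theta\ge1$ implies $H\ge100k$, so $N\le1.07H$. ∎

**Corollary 1.** If the $\alpha_n$ are bounded by a constant, the Yu–Neely algorithm has backlog $\Omega(\min\{V,\sqrt N\})$ on $\mathcal H_k$ as $k\to\infty$. For $V\ge\sqrt N$ its backlog is $\Theta(\sqrt N)$.

*Proof.* Here $\zeta=O(N)$ and $\boldsymbol\lambda^*=\mathbf 0$. So (1) gives $R=O(N/V)$ and $B=O(\sqrt N)$. Apply Theorem 2. ∎

## IV. A Backpressure Algorithm That Meets the Lower Bound

### A. The Algorithm

We return to general networks. Give each coordinate $j$ of $\mathbf y$ a cap $c_j$. The cap of $\mu_l^{(f)}$ is $C_l$, and the cap of $x_f$ is the total outgoing capacity of $\mathrm{Src}(f)$. Let $\mathcal Y=\{\mathbf y\in\mathcal C:y_j\le c_j\text{ for all }j\}$. This set contains $\mathbf y^*$.

For a queue $i=(n,f)$, let $J(i)$ be the set of coordinates that appear in $g_i$. Define

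$$D_i=\sum_{l\in\mathcal I(n)}C_l+2\sum_{l\in\mathcal O(n)}C_l,\qquad K_i=12D_i,\qquad h_i(\mathbf y)=\frac12\sum_{j\in J(i)}\frac{y_j^2}{c_j}.$$

Since $\sum_{j\in J(i)}c_j\le D_i$, we have $|g_i|\le D_i$ and $0\le h_i\le D_i/2$ on $\mathcal Y$.

**Algorithm 1.** The parameters are $V>0$ and $b\in(0,\infty]$. Start with $\mathbf y[-1]=\mathbf 0$, $Q_i[0]=E_i[0]=0$ and $M_i[-1]=1$. Write $m_j[t]=c_j^{-1}\sum_{i:\,j\in J(i)}M_i[t]$. In slot $t$, do the following.

1. *Weights.* Each queue computes $w_i=Q_i[t]+g_i(\mathbf y[t-1])$ and
$$W_i[t]=e^{-h_i(\mathbf y[t-1])/K_i}\sinh(w_i/K_i),\qquad M_i[t]=e^{-h_i(\mathbf y[t-1])/K_i}\cosh(w_i/K_i).$$
The queue is *paused* if $E_i[t]\ge D_i$. It sends $W_i[t]$, $M_i[t]$ and its pause bit to its neighbors.

2. *Planned rates.* Choose $\mathbf y[t]\in\mathcal Y$ to maximize
$$VU(\mathbf y)-\sum_iW_i[t]g_i(\mathbf y)-\sum_j\Big(\tfrac12m_j[t]y_j^2-m_j[t-1]y_j[t-1]y_j\Big). \tag{5}$$

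3. *Implemented rates.* Obtain $\tilde{\mathbf y}[t]$ from $\mathbf y[t]$ by setting to zero every source or link rate that enters a paused queue. The network implements $\tilde{\mathbf y}[t]$.

4. *Counters.* Let $Q_i[t+1]$ be the projection of $Q_i[t]+g_i(\mathbf y[t])$ onto $[-bK_i,bK_i]$. Put
$$o_i[t]=\max\{Q_i[t]+g_i(\mathbf y[t])-bK_i,\,0\},$$
$$E_i[t+1]=E_i[t]+o_i[t]+g_i(\tilde{\mathbf y}[t])-g_i(\mathbf y[t]).$$

The counter $E_i$ records inflow that queue $i$ still has to refuse. A pause passes this debt upstream, and it costs utility only when it is cancelled against admissions at a source. If $b=\infty$, then $o_i$ and $E_i$ are always zero and no queue pauses.

### B. Local Updates in Algorithm 1

Problem (5) separates into one scalar concave problem per source and one problem per link. For $l=(n,m)$ and the coordinate $j$ of $\mu_l^{(f)}$ with $f\in\mathcal S_l$, the KKT conditions give

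$$y_j[t]=\frac{\max\{W_{(n,f)}[t]-W_{(m,f)}[t]+m_j[t-1]y_j[t-1]-\omega,\ 0\}}{m_j[t]}.$$

Here $W$ is zero at the destination, and $\omega\ge0$ is the least value for which the capacity constraint holds. Sorting finds $\omega$ in $O(|\mathcal F|\log|\mathcal F|)$ operations, as in [5]. Both ends of the link can do this after step 1, so Algorithm 1 is 1-local.

## V. Performance Analysis of Algorithm 1

### A. Preliminaries

The role of $\zeta$ is played by

$$\xi=2\sum_ih_i(\mathbf y^*)\le\sum_fx_f^*+2\sum_{l,f}\mu_l^{(f),*}\le3\sum_lC_l. \tag{6}$$

The first inequality holds because $y_j^2/c_j\le y_j$ and each link rate appears in at most two queues. The second holds because $x_f^*$ is at most the flow of session $f$ out of its source.

Let $\hat R[T]=\sum_{t<T}(U^*-U(\mathbf y[t]))$ be the regret of the planned rates. Let $\Omega_T=\sum_{t<T}\sum_io_i[t]$ be the total overflow, and put $\gamma=e^{-1/24}\sinh b$.

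**Lemma 2.** For every $T\ge1$,

$$V\hat R[T]+\gamma\,\Omega_T+11\sum_iD_i\Big(\cosh\frac{Q_i[T]}{K_i}-1\Big)\le\xi, \tag{7}$$

where the term $\gamma\Omega_T$ is omitted if $b=\infty$.

*Proof.* See Appendix B. ∎

The next lemma connects the planned rates to the physical network.

**Lemma 3.** Under Algorithm 1:

1. $E_i[t]\ge0$ for all $i$ and $t$.
2. $\sum_{t<T}\sum_f(x_f[t]-\tilde x_f[t])\le\Omega_T$ for all $T$.
3. If $|Q_i[t]|\le q$ for all $t$, then $Z_i[t]\le2q+3D_i$ for all $t$.

*Proof.* 1) The only negative contribution to $E_i$ is cancelled inflow. It is at most $D_i$, and it occurs only when $E_i[t]\ge D_i$.

2) Fix $f$, and sum $g_i(\mathbf y[t])-g_i(\tilde{\mathbf y}[t])$ over the queues of $f$. Links between two queues cancel in the sum. Links into the destination are never paused, and links out of it contribute nonnegative terms. So the sum is at least $x_f[t]-\tilde x_f[t]$. It follows that

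$$0\le\sum_iE_i[T]\le\Omega_T-\sum_{t<T}\sum_f(x_f[t]-\tilde x_f[t]).$$

3) Let $S[t]=Q_i[t]+E_i[t]+q+D_i$. Then $S[t]\ge D_i$, which is at least the offered outflow. Since $Q_i[t+1]+o_i[t]\ge Q_i[t]+g_i(\mathbf y[t])$, we also have $S[t+1]\ge S[t]+g_i(\tilde{\mathbf y}[t])$. Induction with (2) gives $Z_i[t]\le S[t]$, as in [5, Lemma 1].

If $i$ is not paused in slot $t$, then $Z_i[t]\le2q+2D_i$, and so $Z_i[t+1]\le2q+3D_i$. If it is paused, then $Z_i[t+1]\le Z_i[t]$. A second induction gives the claim. ∎

### B. Utility Gap Analysis with Prescribed Buffers

**Theorem 3.** Suppose every $U_f$ is defined on $[0,\infty)$ and satisfies $U_f(x)-U_f(0)\le Gx$, where $G>0$. Run Algorithm 1 with any finite $b>0$ and $V=\gamma/G$. Then

$$Z_i[t]\le(24b+3)D_i\quad\text{for all }i,t,\qquad\qquad R\le\frac{e^{1/24}\,G\,\xi}{\sinh b}.$$

*Proof.* The queue bound is Lemma 3(3) with $q=bK_i$. Each $\tilde x_f[t]$ equals $x_f[t]$ or 0, so $U_f(x_f[t])-U_f(\tilde x_f[t])\le G(x_f[t]-\tilde x_f[t])$. By Lemma 3(2) and (7), the regret up to time $T$ is at most

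$$\hat R[T]+G\,\Omega_T=\frac{V\hat R[T]+\gamma\,\Omega_T}{V}\le\frac{G\xi}{\gamma}.\qquad∎$$

### C. Queue Length Analysis without Pauses

**Theorem 4.** Let Assumptions 1 and 2 hold, and put $\Lambda=\big(\sum_iD_i(\lambda_i^*)^2\big)^{1/2}$. Algorithm 1 with $b=\infty$ and any $V>0$ has $R\le\xi/V$, and

$$Z_i[t]\le48D_i\operatorname{arsinh}\Big(\frac{2V\Lambda+\sqrt\xi}{\sqrt{D_i}}\Big)+3D_i\quad\text{for all }i,t.$$

*Proof.* Here $\tilde{\mathbf y}=\mathbf y$, so (7) gives the regret bound. Since $\mathbf Q[T]=\sum_{t<T}\mathbf g(\mathbf y[t])$, Assumption 2 gives $-\hat R[T]\le\boldsymbol\lambda^*\cdot\mathbf Q[T]$.

Put $\sigma_i=\sinh(|Q_i[T]|/(2K_i))$ and $\sigma^2=\sum_iD_i\sigma_i^2$. Then $\cosh(Q_i[T]/K_i)-1=2\sigma_i^2$ and $|Q_i[T]|\le24D_i\sigma_i$. By (7) and the Cauchy–Schwarz inequality,

$$22\sigma^2\le\xi+24V\Lambda\sigma.$$

Hence $\sigma\le2V\Lambda+\sqrt\xi$. Also $|Q_i[T]|\le24D_i\operatorname{arsinh}(\sigma/\sqrt{D_i})$. Apply Lemma 3(3). ∎

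**Corollary 2.** Let $[a_f]$ be any constant rate vector that the network can support, including one on the boundary of the capacity region. Run Algorithm 1 with $b=\infty$ and with $x_f[t]$ fixed at $a_f$ for $t\ge0$. Then all traffic is admitted, and

$$Z_i[t]\le48D_i\operatorname{arsinh}\sqrt{3\textstyle\sum_lC_l/D_i}+3D_i.$$

For bounded degrees and unit capacities this is $O(\log N)$, which matches (4).

*Proof.* The proof of Lemma 2 uses only that $\mathcal Y$ is a convex subset of $\prod_j[0,c_j]$ containing $\mathbf y^*$, with $\mathbf g(\mathbf y^*)=\mathbf 0$. Apply it to the slice $x_f=a_f$ with $U\equiv0$. Then repeat the last proof with $\Lambda=0$ and use (6). ∎

### D. The Optimal Tradeoff

Consider all networks with at most $N$ nodes, degrees at most 4, unit capacities, and concave utilities on $[0,\infty)$ with $U_f(x)-U_f(0)\le x$. Let $B^*(N,R)$ be the infimum of those $B$ for which some 1-local algorithm has backlog at most $B$ and regret at most $R$ on every such network, under every naming.

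**Theorem 5.** For $N\ge14$ and $1\le R\le N$,

$$\frac19\log_2\frac NR-\frac{11}9\ \le\ B^*(N,R)\ \le\ 192\ln\frac{15N}R+24.$$

In particular, $B^*(N,R)=\Theta(\log(N/R))$ uniformly for $1\le R\le2^{-12}N$.

*Proof.* Some $\mathcal G_{k,1}$ has between $N/3$ and $N$ nodes. Theorem 1 gives $4R\ge R+3\ge2^{-9B-5}N/12$, which implies the lower bound.

For the upper bound, $D_i\le8$, and $\xi\le6N$ by (6). For $b\ge1$, Theorem 3 with $G=1$ gives backlog at most $192b+24$ and regret at most $6e^{1/24}N/\sinh b\le15Ne^{-b}$. Take $b=\ln(15N/R)$. ∎

For example, a gap of $\sqrt N/t$ requires queues of order $\sqrt N$ under the algorithms of Theorem 2. Algorithm 1 achieves a gap of $1/t$ with queues of order $\log N$. No 1-local algorithm achieves either gap with queues of smaller order than $\log N$.

## VI. Conclusion

A vanishing utility gap does not remove the tradeoff between utility and queue length. For local algorithms on bounded-degree, unit-capacity networks with bounded utility slopes, a gap of $R/t$ costs per-session buffers of order $\log(N/R)$ in the worst case, in the range of Theorem 5. A backpressure algorithm attains this order, while the proximal algorithms of Theorem 2 can need polynomially large queues. The constant factors in Theorem 5 are not matched. The lower bounds use saturating utilities, so they do not settle the case in which every utility is logarithmic.

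## Appendix A: Proof of Lemma 1

The proof runs the usual proximal analysis against a slightly infeasible point. Define $\mathbf z=[\mathbf z_x;\mathbf z_\mu]\in\mathcal C$ as follows. Every source admits its demand, each session $f\ge1$ sends rate 1 on both primary routes, and all other link rates are zero.

Then $U(\mathbf z)\ge U(\mathbf y)$ for all $\mathbf y$. The only nonzero entry of $\mathbf g(\mathbf z)$ is $\varepsilon$, at the queue $i_0=(s_0,0)$. Also $\|\mathbf z_x\|^2\le5k$, and $\mathbf z_\mu$ has $6k$ unit entries, none on $\mathcal P$.

Node $s_0$ has no incoming link, and it sends no more than it offers. Hence

$$Q_{i_0}[t]\le Z_{i_0}[t]\le B,\qquad x_0[t-1]\le Z_{i_0}[t]\le B. \tag{8}$$

Write $\mathbf g_t=\mathbf g(\mathbf y[t])$, and let $\Delta$ denote the change from slot $t-1$ to slot $t$.

*The Yu–Neely algorithm.* Strong concavity of the objective and $U(\mathbf z)\ge U(\mathbf y[t])$ give

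$$\mathbf W[t]\cdot\mathbf g_t+\|\Delta\mathbf y\|_\alpha^2+\|\mathbf y[t]-\mathbf z\|_\alpha^2-\|\mathbf y[t-1]-\mathbf z\|_\alpha^2\le\mathbf W[t]\cdot\mathbf g(\mathbf z).$$

By (8), the right side is at most $2\varepsilon B$. The condition on $\alpha_n$ gives $\frac12\|\Delta\mathbf g\|^2\le\|\Delta\mathbf y\|_\alpha^2$. Moreover,

$$\mathbf W[t]\cdot\mathbf g_t=\tfrac12\|\mathbf Q[t+1]\|^2-\tfrac12\|\mathbf Q[t]\|^2+\tfrac12\|\mathbf g_{t-1}\|^2-\tfrac12\|\Delta\mathbf g\|^2.$$

Summing over slots $0,\dots,t$ yields

$$\|\mathbf y[t]-\mathbf z\|_\alpha^2\le\|\mathbf z\|_\alpha^2+2\varepsilon B(t+1)\le17k\theta+2\varepsilon B(t+1).$$

Since every $\alpha_n\ge1$, the left side is at least $2\sum_{l\in\mathcal P}(\mu_l^{(k)}[t])^2$. This proves the lemma for this algorithm.

*The Wang–Shroff algorithm.* Let $\mathbf P=\operatorname{diag}(\beta_l)-\mathbf A^{\mathsf T}\mathbf A$. For any vector $\mathbf v$ of link rates,

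$$\mathbf v^{\mathsf T}\mathbf P\mathbf v\ge\sum_{i=(n,f)}\Big[\deg(n)\sum_{l\in\mathcal I(n)\cup\mathcal O(n)}\big(v_l^{(f)}\big)^2-(\mathbf A\mathbf v)_i^2\Big].$$

Each bracket is nonnegative, so $\mathbf P$ is positive semidefinite. At an interior node of $\mathcal P$ with links $l,l'$, the bracket for session $k$ equals $(v_l^{(k)}+v_{l'}^{(k)})^2$. The vector $\boldsymbol\mu[t]-\mathbf z_\mu$ is nonnegative on $\mathcal P$, so

$$\|\boldsymbol\mu[t]-\mathbf z_\mu\|_{\mathbf P}^2\ge\sum_{l\in\mathcal P}\big(\mu_l^{(k)}[t]\big)^2. \tag{9}$$

We have $\mathbf S^{\mathsf T}\mathbf S=\mathbf I$ and $\mathbf W[t]+\mathbf A\Delta\boldsymbol\mu+\mathbf S\Delta\mathbf x=\mathbf Q[t+1]$. Add the first-order optimality conditions of the two updates, tested at $\mathbf z$, and use $U(\mathbf z)\ge U(\mathbf y[t])$. This gives

$$(\mathbf Q[t+1]-\mathbf S\Delta\mathbf x)\cdot(\mathbf g_t-\mathbf g(\mathbf z))+\Delta\mathbf x\cdot(\mathbf x[t]-\mathbf z_x)+\Delta\boldsymbol\mu\cdot\mathbf P(\boldsymbol\mu[t]-\mathbf z_\mu)\le0.$$

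Let $\Phi[t]=\|\mathbf Q[t+1]\|^2+\|\mathbf x[t]-\mathbf z_x\|^2+\|\boldsymbol\mu[t]-\mathbf z_\mu\|_{\mathbf P}^2$. Completing squares turns the last inequality into

$$\Phi[t]-\Phi[t-1]+\|\mathbf g_t-\mathbf S\Delta\mathbf x\|^2+\|\Delta\boldsymbol\mu\|_{\mathbf P}^2\le2(\mathbf Q[t+1]-\mathbf S\Delta\mathbf x)\cdot\mathbf g(\mathbf z).$$

By (8), the right side is at most $4\varepsilon B$. Since $\theta\ge2$, we have $\Phi[-1]\le5k+6k\theta\le9k\theta$. Summing over slots and applying (9) completes the proof. ∎

## Appendix B: Proof of Lemma 2

**Step 1: reduction to one queue.** Write $\langle\mathbf u,\mathbf v\rangle_i=\sum_{j\in J(i)}u_jv_j/c_j$, so that $h_i(\mathbf y)=\frac12\|\mathbf y\|_i^2$. Test the first-order optimality condition of (5) at $\mathbf y^*$, and use $\mathbf g(\mathbf y^*)=\mathbf 0$. This gives

$$V\big(U^*-U(\mathbf y[t])\big)+\sum_i\Big(W_i[t]g_i(\mathbf y[t])+\big\langle M_i[t]\mathbf y[t]-M_i[t-1]\mathbf y[t-1],\ \mathbf y[t]-\mathbf y^*\big\rangle_i\Big)\le0.$$

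The condition needs only concavity of $U$, since the other terms of (5) are smooth. Let $\Gamma_i$ be the sum of the $i$-th term over $t=0,\dots,T-1$. Because $\xi=\sum_i\|\mathbf y^*\|_i^2$, it suffices to prove

$$\Gamma_i\ge\gamma\sum_{t<T}o_i[t]+11D_i\Big(\cosh\frac{Q_i[T]}{K_i}-1\Big)-\|\mathbf y^*\|_i^2. \tag{10}$$

Fix $i$ and drop it from the notation. For $0\le t<T$, put $g_t=g(\mathbf y[t])$, $h_t=h(\mathbf y[t])$ and $\delta_t=\|\mathbf y[t]-\mathbf y[t-1]\|$. At negative indices, set $g,h,\delta,Q,W$ and $o$ to zero, and recall that $M[-1]=1$. For this proof only, set $h_T=h_{T-1}$ and $\delta_T=0$.

Let $A_t=M[t]\langle\mathbf y[t],\mathbf y[t]-\mathbf y^*\rangle$, so that $A_{-1}=0$. The inner product in the optimality condition equals

$$A_t-A_{t-1}-M[t-1]\big(h_t-h_{t-1}-\tfrac12\delta_t^2\big).$$

Summing and shifting one index gives

$$\Gamma=A_{T-1}+\frac12\sum_{t=0}^{T-1}M[t-1]\delta_t^2+\sum_{t=-1}^{T-1}\Big(W[t]g_t-M[t](h_{t+1}-h_t)\Big). \tag{11}$$

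**Step 2: a convex potential.** The function

$$\Psi(q,h)=Ke^{-h/K}\cosh(q/K)=\tfrac K2\big(e^{(q-h)/K}+e^{(-q-h)/K}\big)$$

is convex. Define the points

$$p_t=(Q[t],h_t),\qquad p_t'=(Q[t]+g_t,\,h_{t+1}),\qquad \hat p_t=(Q[t]+g_{t-1},\,h_{t-1}).$$

Then $\Psi(\hat p_t)=KM[t]$ and $\nabla\Psi(\hat p_t)=(W[t],-M[t])$. So the $t$-th term of the last sum in (11) is $\nabla\Psi(\hat p_t)\cdot(p_t'-p_t)$.

Let $\eta_t=\|p_t'-\hat p_t\|_1$. Bound $\Psi(p_t)$ from below by the tangent plane at $\hat p_t$. Bound $\Psi(p_t')$ from above by applying $e^u\le1+u+\frac12u^2e^{|u|}$ to both exponentials. Together these give

$$\nabla\Psi(\hat p_t)\cdot(p_t'-p_t)\ge\Psi(p_t')-\Psi(p_t)-e_t,\qquad e_t=\frac{M[t]}{2K}\,\eta_t^2\,e^{\eta_t/K}. \tag{12}$$

The projection in step 4 of the algorithm never increases $|q|$. For $q\ge bK$ and $h\le D/2$ we have $\partial_q\Psi\ge\gamma$. Therefore

$$\Psi(p_t')\ge\Psi(p_{t+1})+\gamma\,o[t], \tag{13}$$

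with the last term absent if $b=\infty$.

**Step 3: the error terms.** On the box $\prod_j[0,c_j]$, both $g$ and $h$ have partial derivatives of absolute value at most 1. So $|g_t-g_{t-1}|$ and $|h_t-h_{t-1}|$ are each at most

$$\sum_{j\in J(i)}|y_j[t]-y_j[t-1]|\le\min\{D,\sqrt D\,\delta_t\}.$$

Since $0\le h\le D/2$, it follows that $\eta_t\le3D/2=K/8$. It also follows that

$$\eta_t^2\le D(2\delta_t+\delta_{t+1})^2\le3D(2\delta_t^2+\delta_{t+1}^2).$$

Hence $e_t\le\frac18e^{1/8}M[t](2\delta_t^2+\delta_{t+1}^2)$.

Next, $|Q[t]-Q[t-1]|\le D$, so $\|\hat p_t-\hat p_{t-1}\|_1\le5D/2$ for $t\ge0$. The function $\ln\Psi$ is $(1/K)$-Lipschitz in the $\ell_1$ norm. Thus $M[t]\le e^{5/24}M[t-1]$, and

$$\sum_{t=-1}^{T-1}e_t\le\frac{e^{1/8}(2e^{5/24}+1)}8\sum_{t=0}^{T-1}M[t-1]\delta_t^2.$$

The constant is less than $0.491$. So the middle sum in (11) absorbs the errors. By (12), (13) and $\Psi(p_{-1})=K$,

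$$\Gamma\ge A_{T-1}+\Psi(p_T)-K+\gamma\sum_{t<T}o[t]. \tag{14}$$

**Step 4: the terminal terms.** Put $\chi=\cosh(Q[T]/K)$, $u=\|\mathbf y[T-1]\|$ and $u_*=\|\mathbf y^*\|$. Write $M[T-1]=\kappa\chi$. The first coordinate of $\hat p_{T-1}$ is within $2D$ of $Q[T]$, and its second coordinate lies in $[0,D/2]$. So $e^{-5/24}\le\kappa\le e^{1/6}$. On this interval, $0<\kappa^2\le4\kappa-2$.

We have $\Psi(p_T)\ge\chi(K-u^2/2)$ and $A_{T-1}\ge\kappa\chi(u^2-uu_*)$. Minimizing over $u$ gives

$$A_{T-1}+\Psi(p_T)\ge\chi\Big(K+(\kappa-\tfrac12)u^2-\kappa uu_*\Big)\ge\chi\Big(K-\frac{\kappa^2u_*^2}{4\kappa-2}\Big)\ge\chi(K-u_*^2).$$

Since $u_*^2\le D$ and $K=12D$,

$$A_{T-1}+\Psi(p_T)-K\ge(K-u_*^2)(\chi-1)-u_*^2\ge11D(\chi-1)-u_*^2.$$

Substituting this into (14) proves (10). ∎

## References

[1] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, 1992.

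[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] M. J. Neely, "Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks," *IEEE J. Selected Areas in Communications*, 2006.

[4] S. Supittayapornpong and M. J. Neely, "Achieving utility-delay-reliability tradeoff in stochastic network optimization with finite buffers," arXiv:1501.03457, 2015.

[5] H. Yu and M. J. Neely, "A new backpressure algorithm for joint rate control and routing with vanishing utility optimality gaps and finite queue lengths," arXiv:1701.04519, 2017.

[6] S. Wang and N. Shroff, "Towards fast-convergence, low-delay and low-complexity network optimization," arXiv:1707.05398, 2017.

[7] S. Dobrev, M. Lafond, L. Narayanan and J. Opatrny, "Optimal local buffer management for information gathering with adversarial traffic," *SPAA*, 2017.

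[8] B. Patt-Shamir and W. Rosenbaum, "The space requirement of local forwarding on acyclic networks," *PODC*, 2017; and "Space-optimal packet routing on trees," *INFOCOM*, 2019.

[9] N. Linial, "Locality in distributed graph algorithms," *SIAM J. Computing*, 1992.

[10] Y.-J. Chang and Z. Li, "The complexity of distributed approximation of packing and covering integer linear programs," arXiv:2305.01324, 2023.

[11] A. Itai, "Two-commodity flow," *J. ACM*, 1978.

[12] B. Awerbuch and T. Leighton, "Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks," *STOC*, 1994.

[13] J. Sherman, "Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow," *STOC*, 2017.

[14] A. Jambulapati and K. Tian, "Revisiting area convexity: faster box-simplex games and spectrahedral generalizations," *NeurIPS*, 2023.
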